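\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{claim}{Claim}[definition]
\newcommand{\alg}[2]{\par\medskip\noindent\fbox{\parbox{.97\textwidth}{\underline{\emph{#1}}\par\smallskip #2}}\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\Sweep}{\textsc{Sweep}}
\newcommand{\Shrink}{\textsc{Shrink}}
\newcommand{\Retry}{\textsc{Retry}}
\newcommand{\Census}{\textsc{Census}}

\begin{document}
\title{\bf Tight Energy Bounds for Robust Static Contention Resolution\\ without Collision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In static contention resolution, $n$ nodes start together, and each must get one message through a shared channel. We study the case in which there is no collision detection, an adaptive adversary jams up to $d$ slots, and the nodes know neither $n$ nor $d$. Jiang and Zheng gave an algorithm that finishes in the optimal $O(n+d)$ slots and in which each node sends $O(\log^2 n+\log^2 d)$ times. Their lower bound on the number of sends is $\Omega(\log\log n+\log^2 d)$. They asked for the true dependence on $n$, and for what happens when listening also costs energy.

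We answer both questions for the static problem. Our first algorithm treats listening as free, and each node sends $O((\log\log n)^2+\log^2 d)$ times. In our second algorithm, each node sends or listens in only $O(\log^{2/3}n+\log^2 d)$ slots. Both finish in $O(n+d)$ slots, and all bounds hold for all nodes simultaneously with high probability. Messages carry no control information, and a node leaves as soon as it succeeds. Both energy bounds are tight among algorithms whose running time grows linearly with $d$. The lower bound on the $\log^{2/3}n$ term also assumes that energy grows sublinearly with $d$.
\end{abstract}

\section{Introduction}

Devices that share a radio channel, and processes that compete for a lock, must take turns without a coordinator. \emph{Contention resolution} is the standard abstraction of this task. Time is divided into slots, and each of $n$ identical nodes holds one message. In each slot a node may send, listen, or sleep. A node that is the only sender in a slot succeeds and leaves at once. When several nodes send, they all fail and stay. We assume there is no \emph{collision detection}: a listener learns only whether the slot contained a success. This paper concerns the \emph{static} case, in which all nodes start in slot one. In the \emph{dynamic} case, an adversary chooses their arrival times.

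\head{Performance metrics.} Algorithms are compared in three respects.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item \textsc{Time}. This is the number of slots until the last node succeeds.
\item \textsc{Energy}. This is the largest cost paid by any node. One convention charges for sending only. Another, better suited to radios, charges for every \emph{access}, meaning every slot in which the node sends or listens.
\item \textsc{Robustness}. An adversary may \emph{jam} up to $d$ slots. A jammed slot contains no success. Time and energy should grow slowly with $d$.
\end{itemize}

\head{Existing results.} Bender, Kopelowitz, Kuszmaul and Pettie~\cite{BKKP} obtained constant throughput in the dynamic case without collision detection, and showed that jamming rules this out. Chen, Jiang and Zheng~\cite{CJZ} determined the trade-off between throughput and jamming. Jiang and Zheng~\cite{JZ} then studied the number of sends. For the dynamic case they achieved $O(n\log n+d)$ time with $O(\log^2n+\log^2d)$ sends per node, and proved matching lower bounds.

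For the static case they achieved the optimal time $O(n+d)$, again with $O(\log^2n+\log^2d)$ sends. Here their lower bound is only $\Omega(\log\log n+\log^2d)$, and they asked whether the $\log^2 n$ term can be reduced at all. Their static algorithm also monitors the channel throughout its first phase, and they posed the cost of listening as a further question. To our knowledge, their bound has remained the best one for the static problem in this model.

\head{Contribution and new results.} We determine the energy complexity of the static problem under both conventions. With high probability, and with time $O(n+d)$, the bounds are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Charged actions & Energy per node\\ \hline
Jiang and Zheng~\cite{JZ} & sending & $O(\log^2n+\log^2d)$\\
Theorem~\ref{thm:free} & sending & $O((\log\log n)^2+\log^2d)$\\
Theorem~\ref{thm:charged} & sending and listening & $O(\log^{2/3}n+\log^2d)$\\ \hline
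\end{tabular}
\end{center}

Our adversary, Eve, is that of~\cite{JZ}. She fixes $n,d\ge1$ in advance, and the nodes know neither value. Before each slot she sees all past actions of all nodes, including listening, and decides whether to jam. She does not see their private coins. Throughout, $\log x$ means $\log_2\max\{x,2\}$, and $[k]=\{1,\dots,k\}$. The first two notions below are from~\cite{JZ}.

\begin{definition}[\textbf{Time, Energy and Access Cost}]\label{def:cost}
Let $f,g:\mathbb N^+\to\mathbb R^+$. An algorithm achieves \emph{$(f,g)$-time-cost} if there is a constant $C$ such that, for all $n,d\ge1$ and every strategy of Eve, its time is at most $C(f(n)+g(d))$ with probability at least $1-(n+d)^{-\beta}$. It achieves \emph{$(f,g)$-energy-cost} if the same holds for the maximum number of sends by a node, and \emph{$(f,g)$-access-cost} if the same holds for the maximum number of accesses by a node.
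\end{definition}

Our upper bounds hold for any fixed integer $\beta\ge1$. Our lower bounds need only $\beta=1$.

\begin{theorem}[\textbf{Upper Bound with Free Listening}]\label{thm:free}
In the static case, there is an algorithm that achieves $(n,d)$-time-cost and $((\log\log n)^2,\log^2d)$-energy-cost.
\end{theorem}

\begin{theorem}[\textbf{Upper Bound with Charged Listening}]\label{thm:charged}
In the static case, there is an algorithm that achieves $(n,d)$-time-cost and $(\log^{2/3}n,\log^2d)$-access-cost.
\end{theorem}

Each of these strengthens the static upper bound of~\cite{JZ}. Neither algorithm reads the content of a message. The matching lower bounds allow the time to depend on $n$ arbitrarily, and they use only an oblivious adversary.

\begin{theorem}[\textbf{Lower Bound with Free Listening}]\label{thm:lbfree}
Suppose a static algorithm achieves $(f_0,d)$-time-cost for some $f_0$, and $(f,g)$-energy-cost with $f$ nondecreasing. Then $f(n)=\Omega((\log\log n)^2)$ and $g(d)=\Omega(\log^2d)$.
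\end{theorem}

\begin{theorem}[\textbf{Lower Bound with Charged Listening}]\label{thm:lbcharged}
Suppose a static algorithm achieves $(f_0,d)$-time-cost for some $f_0$, and $(f,g)$-access-cost with $g(d)=o(d)$. Then $f(n)=\Omega(\log^{2/3}n)$ and $g(d)=\Omega(\log^2d)$.
\end{theorem}

The $\Omega(\log^2d)$ bound is due to~\cite{JZ}, and Theorem~\ref{thm:lbfree} comes from their construction with sharper accounting. The main new results are the two algorithms and the $\Omega(\log^{2/3}n)$ bound. Since the dynamic case requires $\Omega(\log^2n)$ sends when time is linear in $d$~\cite{JZ}, Theorem~\ref{thm:free} also separates the static and dynamic cases exponentially in their energy dependence on $n$.

\head{Additional related work.} Without jamming, sawtooth backoff solves the static problem in linear time; see~\cite{BFHKL}. One of our subroutines is its truncated form, from Bender, Kopelowitz, Pettie and Young~\cite{BKPY}. De Marco, Kowalski and Stachowiak~\cite{DKS} obtain constant throughput with $O(\log n)$ sends in the unjammed dynamic case, using control bits and nodes that stay after succeeding. With collision detection, Bender et al.~\cite{BFGKY} handle dynamic arrivals and jamming with $\mathrm{polylog}(n+d)$ accesses. We share with them the idea of adjusting sending rates from a sparse sample of the channel. Cai et al.~\cite{Cai} study the latency of dynamic algorithms that never listen. The survey~\cite{BCGY} covers further models.

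Estimating $n$ by sampling at geometrically decreasing rates is classical~\cite{GFL}. Chang et al.~\cite{CKPWZ} show that this estimation costs $\Theta(\log^*n)$ energy without collision detection, when there is no jamming, messages are arbitrary, and successful senders may stay. Our leader election adapts the ``echo'' idea of Kowalski and Pelc~\cite{KP}, in which a helper's transmission simulates collision detection.

\head{Paper outline.} Section~\ref{sec:overview} explains the ideas and collects the probabilistic tools. Sections~\ref{sec:free} and~\ref{sec:charged} describe and analyze the two algorithms. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:future} lists open questions.

\section{Technical Overview}\label{sec:overview}

\textbf{Contention.} The \emph{contention} of a slot is the sum of the nodes' sending probabilities. We use a standard estimate (cf.~\cite{BKKP,JZ}), proved in the appendix.

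\begin{lemma}\label{lem:contention}
Suppose that in an unjammed slot each node $u$ sends independently with probability $p_u\le1/2$, and let $\sigma=\sum_up_u$. Then $u$ succeeds with probability at least $p_u4^{-\sigma}$, and some node succeeds with probability at least $\sigma4^{-\sigma}$.
\end{lemma}

\head{Overview of the algorithm with free listening.} A node that has heard nothing may be alone and jammed. To finish in time $O(d)$ in that case, it must send $\Omega(\log^2t)$ times in the first $t$ slots. So, to beat $\log^2n$, nodes must learn early that they belong to a large crowd. We therefore run an occasional \emph{census}, which gives each node a \emph{ticket} $x=\log n+O(1)$. Jamming can stop a census from issuing tickets, but is very unlikely to cause a wrong one. A ticket holder sleeps until time about $2^x$. If jamming is light, it then succeeds after few sends. Nodes without tickets, and nodes whose tickets did not work, run a costlier routine that withstands heavy jamming. With free listening, a census goes through by time $\mathrm{poly}(\log n,d)$. The square of the logarithm of this time is the bound of Theorem~\ref{thm:free}.

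\head{Overview of the algorithm with charged listening.} With a budget of $O(h^2)$ accesses, a node can stay uninformed until time $2^{O(h)}$. We want to inform $2^{h^3}$ nodes by then. Each listen must therefore be useful with probability $1-2^{-\Omega(h)}$. Independent random sending cannot provide this, since a constant fraction of its slots fail. Instead we build blocks in which almost every slot is a success. Each such slot needs a unique sender, and that node must be selected without ever sending alone, since it would then leave. The pattern of full and empty blocks encodes the ticket in an error-correcting code.

\head{Lower bounds.} A node that hears nothing makes $k=\Theta(\log^2t)$ accesses by time $t$. There are at most $t^k=2^{O(\log^3t)}$ ways to place them. If $n$ is much larger than this, some node follows the most likely placement, and Eve jams exactly those $k$ slots. This gives the exponent $2/3$.

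\head{Concentration inequalities.} The following bounds can be found in~\cite{MU}.

\begin{lemma}\label{lem:conc}
\emph{(Chernoff)} If $X$ is a sum of independent indicators with mean $\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$, $\Pr[X\ge2\mu]\le e^{-\mu/3}$, and $\Pr[X\ge y]\le2^{-y}$ for $y\ge6\mu$.

\emph{(McDiarmid)} Suppose $X$ is a function of $m$ independent variables, and changing one of them changes $X$ by at most $b$. Then for $y>0$, each of $\Pr[X\ge\mathbb EX+y]$ and $\Pr[X\le\mathbb EX-y]$ is at most $\exp(-2y^2/(mb^2))$.
\end{lemma}

If each of $s$ events has conditional probability at least $p$ given the past, the number that occur dominates $\mathrm{Bin}(s,p)$. We apply this to successive unjammed slots, padding with dummy events if the sequence ends early. This is valid because Eve decides on a slot before seeing its coins. The next standard fact is also proved in the appendix.

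\begin{lemma}[Poissonization]\label{lem:poisson}
Let $m\ge1$ nodes independently draw types from a common finite distribution $(p_\tau)$. In the \emph{Poisson model}, the numbers of nodes of the various types are instead independent Poisson variables with means $mp_\tau$. Any event determined by these numbers has probability at most $e\sqrt m$ times its probability in the Poisson model.
\end{lemma}

\head{Constants.} We fix an integer $c$ that is large in terms of $\beta$, then a power of two $h_0$ that is large in terms of $c$, and then $N_0$ large in terms of $h_0$. All subroutines have parameters $h,i\ge h_0$, so inequalities that hold for large $h$ or $i$ are used freely. We put $N=\max\{n+d,N_0\}$. We do not optimize constants.

\section{The Free-Listening Scenario}\label{sec:free}

This section develops a framework common to both algorithms and proves Theorem~\ref{thm:free}. The two algorithms differ only in their census. ``Cost'' means sends for the first algorithm and accesses for the second.

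Three routines deliver messages, each within $O(2^i)$ slots. $\Shrink$ and $\Retry$ are cheap but need light jamming. $\Sweep$ tolerates $2^i$ jammed slots. In $\Sweep$, each node repeatedly samples the channel and sends at a rate inversely proportional to one plus the number of successes it heard. A single node's rate may be far off, but the sum of the rates is concentrated.

\subsection{Algorithm Description}

Every routine occupies a fixed number of slots, so all nodes agree on the schedule. Nodes that do not take part in a routine sleep through it.

\alg{Delivery routines, with $W=2^i$:}{
$\Shrink(i)$. For $j=0,\dots,\lceil\log i\rceil-1$, send in one uniformly random slot of a window of $2^{i+4-j}$ slots.

\smallskip
$\Retry(i,k)$. There are $i^3$ windows of $\lfloor W/i^3\rfloor$ slots. Send in one uniformly random slot of each of the first $k$ windows. Different nodes may use different values $k\le i^3$.

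\smallskip
$\Sweep(i)$. Let $R$ be the least power of two with $R\ge\sqrt i$. Let $B=W/R$ and $\eta=4^{-33}/144$. Run $4R/\eta$ \emph{rounds}, each with two parts of $B$ slots.
\begin{itemize}[nosep]
\item \emph{Probe.} In each slot, flip a send coin with bias $1/W$ and a listen coin with bias $R/B$. Send if the first is heads; otherwise listen if the second is heads. Let $X$ be the number of successes heard in this probe.
\item \emph{Drain.} In each slot, send with probability $1/(B(X+1))$.
\end{itemize}
After the rounds, send with probability $i/W$ in each of $cW$ slots. A node that has made $c'i$ accesses in this routine sleeps for the rest of it, where $c'$ is a constant that is large in terms of $c$.}

A census is built from \emph{grids}. A grid has $K$ levels, each level has $r$ \emph{trials}, and each trial has a left and a right side. A node in the grid picks level $\ell\in[K]$ with probability $2^{-\ell}$, and no level with the remaining probability. It then picks a trial of its level and a side uniformly. Each trial has two slots of its own. Both sides send in the first slot, and only the left side sends in the second.

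A trial \emph{fires} if its second slot is a success. A level is \emph{loud} if at least $r/20$ of its trials fire. A census that uses $Q$ grids converts a level $v$ into the ticket
\[
x(v)=v+9+\lceil\log(rQ)\rceil .
\]

\alg{The open census, with parameter $h$:}{
Let $K=2^h$, $r=cK$ and $Q=1$. All participants join one grid and listen whenever they are not sending. If some level is loud, every remaining participant obtains the ticket $x(v)$, where $v$ is the highest loud level.}

\alg{Main algorithm for each node:}{
A node is \emph{fresh}, \emph{waiting} or \emph{late}. It starts fresh. For $i=3h_0,3h_0+1,\dots$, phase $i$ has three steps.
\begin{enumerate}[nosep]
\item If $i=3h$ with $h$ a power of two, the fresh nodes run $\Census(h)$. A node that obtains a ticket $x\ge i$ \emph{accepts} it, stores $k=ch^2$, and becomes waiting. Smaller tickets are ignored.
\item Waiting nodes with ticket $i$ run $\Shrink(i)$ and then $\Retry(i,k)$. Those that remain become late.
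\item Fresh and late nodes run $\Sweep(i)$ and then $\Retry(i,i)$.
\end{enumerate}}

For Theorem~\ref{thm:free}, $\Census$ is the open census.

\subsection{Algorithm Analysis}

Each lemma about a subroutine holds conditionally on any history up to the start of that subroutine. To combine these lemmas, we take a union bound over the first application whose conclusion fails.

\head{Delivering messages.} We begin with the two cheap routines.

\begin{lemma}\label{lem:shrink}
Suppose at most $W=2^i$ nodes run $\Shrink(i)$, and $d\le W^{3/5}$. Except with probability $i\exp(-W^{1/5}/2)$, at most $4W^{3/5}$ of them remain.
\end{lemma}
\begin{proof}
Let $J=\lceil\log i\rceil$ and $L_j=2^{i+4-j}$. Let $m_j$ be the number of participants left after $j$ windows. In the next window, the number of nodes that share their slot with another node has mean at most $m_j^2/L_j$. One node's choice changes this number by at most $2$. Jamming stops at most $d$ further nodes. By McDiarmid's inequality, except with the stated probability,
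\[
m_{j+1}\le m_j^2/L_j+2W^{3/5}\qquad\text{for all }j<J .
\]
Suppose this holds and $m_J>4W^{3/5}$. Since $m_j$ is nonincreasing, $m_{j+1}\le2m_j^2/L_j$ for all $j<J$. So $\rho_j=4m_j/L_j$ satisfies $\rho_0\le1/4$ and $\rho_{j+1}\le\rho_j^2$. Hence $m_J\le4^{-i}\cdot2^{i+2}<1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:retry}
Suppose $m$ nodes run $\Retry(i,\cdot)$, and $m+d\le2^{2i/3}$. A given participant with parameter $k$ remains with probability at most $2^{-ik/4}$.
\end{lemma}
\begin{proof}
Consider a node $u$ and one window. Fix the earlier history, Eve's coins, and the choices of the other nodes. In the execution where $u$ picks the last slot, at most $m+d$ slots of the window are jammed or used by other nodes. If $u$ instead picks slot $z$, the execution is identical before $z$, so Eve makes the same decision at $z$. Thus $u$ fails with probability at most $2^{2i/3}/\lfloor2^i/i^3\rfloor\le2^{-i/4}$. Multiplying over $k$ windows gives the bound.
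\end{proof}

\begin{lemma}\label{lem:sweep}
$\Sweep(i)$ takes $O(W)$ slots and $O(i)$ accesses per node, where $W=2^i$. If at most $W$ nodes run it and $d\le W$, then all of them succeed, except with probability $W^{-\beta-2}$.
\end{lemma}
\begin{proof}
The first sentence is immediate from the description. Without the cap of $c'i$ accesses, a node's number of accesses is dominated by a sum of independent indicators with mean at most $(4R/\eta)(R+2)+ci=O(i)$. By the Chernoff bound, some node reaches the cap with probability at most $W2^{-c'i}\le W^{-\beta-3}$. It therefore suffices to analyze the routine without the cap. Call a round \emph{light} if at most $B/2$ of its slots are jammed.

\begin{claim}\label{claim:round}
Suppose a round starts with $m$ participants, where $W/i\le m\le W$. The probability that it is light and has fewer than $\eta\min\{m,B\}$ successes is at most $e^{-\sqrt W}$.
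\end{claim}
\begin{proof}
We discard five events, each of probability $\exp(-\Omega(W/i^2))$. Let nodes that have left keep flipping coins, to no effect.

Let $s$ be the number of successes in the probe. The number of heads among the send coins has mean $m/R$, so by the Chernoff bound we may assume $s\le2m/R$. Then at least $7m/8$ nodes survive the probe. While at least $m/2$ nodes are present, the contention lies in $[m/(2W),1]$, so an unjammed slot is a success with probability at least $m/(8W)$. The probe of a light round has at least $B/2$ unjammed slots. We may therefore assume that, if the round is light,
\[
m/(32R)\le s\le2m/R .
\]

Let $\xi_{u,j}$ be the listen coin of node $u$ in the slot of the $j$-th success of the probe, or a new coin if $j>s$. The listen coins of a slot are independent of the past, of Eve's decision, and of the send coins. Hence all the $\xi_{u,j}$ are independent with bias $R/B$. Define
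\[
X_u^-=\sum_{j\le m/(32R)}\xi_{u,j},\qquad X_u^+=\sum_{j\le2m/R}\xi_{u,j}.
\]
A node $u$ that survives the probe hears exactly $\sum_{j\le s}\xi_{u,j}$ successes. In a light round this lies between $X_u^-$ and $X_u^+$.

For $Y\sim\mathrm{Bin}(a,p)$ we have $\mathbb E[1/(Y+1)]=(1-(1-p)^{a+1})/((a+1)p)$. Thus $\mathbb E[1/(X_u^-+1)]\le32B/m$. By McDiarmid's inequality we may assume $\sum_u1/(X_u^-+1)\le33B$. Next, $\mathbb EX_u^+\le2m/B$, so $\Pr[X_u^+>8m/B]\le1/4$. By McDiarmid's inequality again, we may assume that at least $5m/8$ nodes have $X_u^+\le8m/B$.

Consequently, in a light round the drain has contention at most $33$, and it starts with at least $m/2$ nodes whose sending probability is at least $1/(B+8m)$. Condition on any history up to the drain with these two properties. Until $m/4$ nodes have left during the drain, its contention is at least
\[
\frac{m}{4(B+8m)}\ge\frac{\min\{m,B\}}{36B}.
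\]
By Lemma~\ref{lem:contention}, each unjammed slot in this period is a success with probability at least $4\eta\min\{m,B\}/B$. The drain of a light round has at least $B/2$ unjammed slots. After discarding one more event by the Chernoff bound, it has either $m/4$ successes or at least $\eta\min\{m,B\}$ successes. Both outcomes suffice.
\end{proof}

Assume that the event in Claim~\ref{claim:round} occurs in no round, and suppose at least $W/i$ nodes remain after the last round. At most $2R$ rounds are not light. At most $W/(\eta B)=R/\eta$ light rounds start with $m\ge B$. Every other light round multiplies $m$ by at most $1-\eta$, so there are at most $(\ln i)/\eta\le R/\eta$ of those. The total is less than $4R/\eta$, a contradiction.

So fewer than $W/i$ nodes enter the final $cW$ slots, where the contention is then at most $1$. By Lemma~\ref{lem:contention}, each of them remains with probability at most $(1-i/(4W))^{(c-1)W}\le W^{-\beta-4}$. Summing the failure probabilities proves the lemma.
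\end{proof}

\head{Taking a census.} A ticket $x$ from a census with $m$ participants is \emph{accurate} if $m\le2^x\le2^{18}m$. The main algorithm needs the following properties.

\begin{definition}\label{def:valid}
Let $K=K(h)$ be increasing, with $h^3\le K(h)\le2^h$. A census is \emph{valid with range $K$} if the following hold whenever it is run by $m\le N$ nodes.
\begin{enumerate}[nosep,label=\textup{(C\arabic*)}]
\item It takes at most $2^{3h}$ slots, costs each node $O(h^2)$, and issues only tickets $x\le2K$.
\item If $m\ge2^{4K}$, then it issues no ticket, except with probability $m^2e^{-\sqrt m/2}$.
\item If $K\ge(\log N)/8$, then two statements hold, except with probability $N^{-\beta-2}$. First, all tickets are accurate. Second, if $d\le2^h$ and $2^{3h}\le m\le2^K$, then every participant succeeds or obtains a ticket.
\end{enumerate}
\end{definition}

Two facts follow directly from the definition of a trial.
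\begin{enumerate}[nosep,label=(F\arabic*)]
\item Whatever Eve does, a trial fires only if its left side has exactly one node.
\item If neither of its slots is jammed, a trial fires exactly when its left side has one node and its right side is nonempty. In that case all its right nodes remain.
\end{enumerate}

Suppose each of $m\ge1$ nodes joins one of $Q$ grids uniformly. A side of a trial on level $\ell$ then has expected size $\lambda_\ell=m2^{-\ell}/(2rQ)$. Let $\ell_0$ be the integer, not necessarily in $[K]$, with $\lambda_{\ell_0}\in[1/2,1)$. Call a trial \emph{perfect} if each side has exactly one node. Call a grid \emph{typical} if every level $\ell\in[K]$ satisfies the following.
\begin{enumerate}[nosep,label=(T\arabic*)]
\item If $|\ell-\ell_0|>4$, fewer than $r/20$ of its trials have exactly one left node.
\item If $\ell=\ell_0$, at least $0.08r$ of its trials are perfect.
\item If $\ell_0<\ell\le\ell_0+4$, at least $r/2000$ of its trials are perfect.
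\end{enumerate}
Being typical does not depend on Eve. By (F1) and (T1), every loud level of a typical grid is within $4$ of $\ell_0$.

\begin{lemma}\label{lem:grid}
Suppose $2rQ\le2^{3h}$ and $K\ge3h+9$.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item For $v\in[K]$ we have $x(v)\le2K$, and $x(v)$ is accurate if $|v-\ell_0|\le8$. If $2^{3h}\le m\le2^K$, then $\ell_0\in[K]$.
\item If $m\ge2^{4K}$, then no trial of any grid fires, except with probability $m^2e^{-\sqrt m/2}$.
\item In the Poisson model, a given grid is typical, except with probability $K\exp(-r/10^7)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All three statements follow from $rQ2^{\ell_0}\le m<2rQ2^{\ell_0}$ and $rQ2^{v+9}\le2^{x(v)}\le2rQ2^{v+9}$.

(b) A node picks a given left side with probability $p\ge2^{-2K}\ge m^{-1/2}$. That side has exactly one node with probability $mp(1-p)^{m-1}\le me^{-\sqrt m/2}$. There are $KrQ\le m$ trials. Now use (F1).

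(c) The sides have independent Poisson sizes. If $|\ell-\ell_0|>4$, then $\lambda_\ell<1/32$ or $\lambda_\ell\ge16$, so a left side has one node with probability $\lambda_\ell e^{-\lambda_\ell}\le1/32$. A trial is perfect with probability $\lambda_\ell^2e^{-2\lambda_\ell}$. This is at least $0.09$ for $\lambda_\ell\in[1/2,1)$, and at least $0.0009$ for $\lambda_\ell\in[1/32,1)$. Each threshold in (T1)--(T3) is therefore at least $0.0004r$ away from the corresponding mean. Apply McDiarmid's inequality to each level.
\end{proof}

\begin{lemma}\label{lem:open}
When only sends are charged, the open census is valid with range $2^h$.
\end{lemma}
\begin{proof}
It takes $2cK^2\le2^{3h}$ slots, and each node sends at most twice. So (C1) and (C2) follow from Lemma~\ref{lem:grid}(a,b). For (C3) we have $m\le N\le2^{8K}$. By Lemmas~\ref{lem:poisson} and~\ref{lem:grid}(c), the grid is typical except with probability $e\sqrt N\,K\exp(-cK/10^7)\le N^{-\beta-2}$. In a typical grid any loud level gives an accurate ticket. If also $d\le2^h$ and $2^{3h}\le m\le2^K$, then $\ell_0\in[K]$. At least $0.08r-d\ge r/20$ trials of level $\ell_0$ then fire, so a ticket is issued.
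\end{proof}

\head{The whole execution.} The next two lemmas hold for any valid census. Let $I=\lceil\log N\rceil+18$.

\begin{lemma}\label{lem:time}
In every execution, the phases up to $i$ take $O(2^i)$ slots and cost each node $O(i^2)$. Except with probability $N^{-\beta-1}$, all nodes succeed by the end of phase $I$.
\end{lemma}
\begin{proof}
Phase $j$ takes $O(2^j)$ slots, and its third step costs $O(j)$. The censuses up to phase $i$ cost $O(i^2)$ in total, because $h$ doubles each time. A node runs the second step at most once, at cost $O(i^2)$. This proves the first statement.

Assume the conclusions of (C3) for all censuses up to phase $I$ with $K\ge(\log N)/8$. Their tickets are at most $\log N+18\le I$. The other censuses issue tickets at most $2K\le I$. So no node is waiting when the third step of phase $I$ begins, and Lemma~\ref{lem:sweep} applies to all remaining nodes. The failure probability is at most $(I+1)N^{-\beta-2}$.
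\end{proof}

Let $H$ be the least power of two such that
\[
H\ge h_0,\qquad K(H)\ge\log N,\qquad 2^H\ge d .
\]
Note that $2^H\ge\log N$. Our goal is to bound the cost by $O(H^2)$. Call the instance \emph{crowded} if $N>N_0$ and $\log N>(\beta+100)H$. Otherwise $I=O(H)$, and Lemma~\ref{lem:time} already gives this bound.

\begin{lemma}\label{lem:crowded}
In a crowded instance, the following hold in the phases up to $I$, except with probability $N^{-\beta-1}$.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item At least $N/2$ nodes are present until the end of phase $3H$.
\item Every ticket is accurate and comes from a census with $K\ge(\log N)/8$. For each $x$, at most $2^x$ nodes accept a ticket of value at most $x$.
\item Fewer than $2^{3H}$ nodes are fresh after $\Census(H)$, and no ticket is accepted later.
\item Suppose a node accepts a ticket $x\ge10H$ in $\Census(h)$, and $xh^2\ge(\log N)/8$. Then it succeeds in the second step of phase $x$, and its total cost is $O(H^2)$.
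\end{enumerate}
\end{lemma}
\begin{proof}
As before, assume the conclusions of (C3) whenever $K\ge(\log N)/8$.

(a) We have $n=N-d$ and $d\le2^H\le N^{1/100}$. The phases up to $3H$ have only $O(N^{3/100})$ slots, and at most one node leaves per slot.

(b) The censuses with $K<(\log N)/8$ come first, and they precede $\Census(H)$. As long as no ticket has been issued, each has at least $N/2\ge2^{4K}$ participants. By (C2) and induction, none of them issues a ticket, except with probability $\exp(-\Omega(\sqrt N))$. Hence all tickets are accurate. Now consider the first census that issues a ticket of value at most $x$. It has at most $2^x$ participants, and they include the participants of all later censuses.

(c) If $\Census(H)$ has at least $2^{3H}$ participants, then by (C3) each of them succeeds or obtains a ticket. By accuracy these tickets are at least $3H$, so they are accepted. In either case fewer than $2^{3H}$ nodes stay fresh. A later census takes place in a phase $i\ge6H$, and its tickets are less than $3H+18$, so they are ignored.

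(d) By (b), $x\le I$, and at most $2^x$ nodes run the second step of phase $x$. Also $2^{x/5}\ge2^{2H}\ge\log^2N$. By Lemma~\ref{lem:shrink}, at most $4\cdot2^{3x/5}$ nodes survive $\Shrink(x)$, except with probability $I\exp(-(\log^2N)/2)$. Since $4\cdot2^{3x/5}+d\le2^{2x/3}$, Lemma~\ref{lem:retry} applies. The node then remains with probability at most $2^{-cxh^2/4}\le N^{-\beta-3}$. By (c) we have $h\le H$. So the node pays $O(H^2)$ before it starts waiting, and $O(\log I)+ch^2=O(H^2)$ afterwards.

Summed over all phases and nodes, the failure probability is $O(IN^{-\beta-2})\le N^{-\beta-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Use the open census. The time is $O(2^I)=O(n+d)$ by Lemma~\ref{lem:time}. Here $H=O(\log\log n+\log d)$, so it remains to bound the cost by $O(H^2)$ in a crowded instance.

By Lemma~\ref{lem:crowded}(a,c), some ticket is accepted in or before $\Census(H)$. Consider the first census in which this happens. All present nodes take part, so it has at least $N/2$ participants. All nodes that remain obtain the same ticket $x$, and by accuracy $x\ge\log N-1$. Thus Lemma~\ref{lem:crowded}(d) applies to each of them. Nodes that left earlier paid $O(H^2)$ by Lemma~\ref{lem:time}. The total failure probability is at most $2N^{-\beta-1}\le(n+d)^{-\beta}$.
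\end{proof}

\section{The Charged-Listening Scenario}\label{sec:charged}

Only the open census listens too often. We replace it by a \emph{relayed census}, which splits the nodes among $2^{\Theta(h)}$ \emph{cells}. Each cell runs its own grid and elects a leader, whose level estimates $\ell_0$. The leaders then announce this estimate to everyone. Since cells use disjoint slots, each jammed slot damages at most one cell.

The election relies on (F2): in an unjammed cell, the right side of a fired trial is known to be nonempty. Suppose such a group sends together with a set $S$ of candidates. If $S$ is nonempty, there is a collision, and no candidate leaves. If $S$ is empty and the group is a single node, there is a success. So we can test whether $S$ is empty without losing a candidate.

\subsection{Algorithm Description}

Let
\[
K=h^3,\qquad r=ch,\qquad T=ch^2,\qquad M=4^h,\qquad Q=256\,TM .
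\]
Fix words $w_1,\dots,w_K\in[256]^T$, any two of which agree in at most $T/34$ positions. Such words exist: by the Chernoff bound, two random words violate the condition with probability at most $2^{-T/34}<K^{-2}$.

\alg{The relayed census, with parameter $h$:}{
Each participant picks a cell $(j,a,z)\in[T]\times[256]\times[M]$ and a \emph{label} in $\{0,1\}^{3h}$ uniformly. The cells run Stages 1 and 2 one after another. Stage 3 follows.

\smallskip
\textbf{Stage 1: grid.} The nodes of the cell run a grid. A right node of level $\ell$ listens to the second slots of all trials on levels $\ell,\dots,\min\{\ell+8,K\}$. It becomes a \emph{member} if its own trial fired and $\ell$ is the only loud level among these. Let $A_0,\dots,A_s$ be the right sides of the fired trials of its level, in order. Each member knows $s$ and the index of its own group. Members in $A_0$ are \emph{candidates}. The groups $A_1,\dots,A_s$ are \emph{helpers}, and they are initially \emph{unspent}.

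\smallskip
\textbf{Stage 2: election.} For $b=1,\dots,3h$, run a \emph{test} of $r$ slots. Members listen whenever they do not send.
\begin{itemize}[nosep]
\item Consider slot $y\le s$ of the test. If $A_y$ is unspent and the test has had no success yet, then all of $A_y$ sends, and so does every candidate whose label has $b$-th bit $1$. If the slot is a success, $A_y$ becomes \emph{spent}.
\item If the test ends without a success, candidates whose $b$-th bit is $0$ stop being candidates.
\end{itemize}
Candidates that remain after all the tests are \emph{leaders}.

\smallskip
\textbf{Stage 3: announcement.} For each pair $(j,a)$ there is a \emph{block} of $M$ slots. Its $z$-th slot belongs to cell $(j,a,z)$.
\begin{itemize}[nosep]
\item A leader of level $\ell$ in cell $(j,a,z)$ sends in that slot if $w_v(j)=a$ for some $v\in[K]$ with $|v-\ell|\le4$.
\item Every participant \emph{picks} one uniformly random slot in each block, and listens to it unless it is sending. The block is \emph{lit} for this node if it hears a success.
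\item A node obtains the ticket $x(v)$ for the least $v\in[K]$ such that at least $3T/4$ of the blocks $(j,w_v(j))$, $j\in[T]$, are lit for it. If there is no such $v$, it obtains no ticket.
\end{itemize}}

Each node acts on its own observations. The procedure and its cost are therefore well defined even in a cell whose members disagree.

\subsection{Algorithm Analysis}

Let $m$ be the number of participants. The parameters satisfy the assumptions of Lemma~\ref{lem:grid}. Call a cell \emph{good} if its grid is typical and, on the levels $\ell\ge\ell_0$, no two nodes on the same side of a trial have the same label. Otherwise call it \emph{bad}. This depends only on the nodes' initial choices.

\begin{lemma}\label{lem:cells}
If $m\le N\le2^{8K}$, then at most $2^h$ cells are bad, except with probability $N^{-\beta-3}$.
\end{lemma}
\begin{proof}
Let the type of a node consist of its cell, its label and its position in the grid. In the Poisson model the cells are independent. In one cell, the expected number of pairs that violate the label condition is at most
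\[
\sum_{\ell\ge\ell_0}2r\cdot\frac{\lambda_\ell^2}{2}\cdot2^{-3h}\le2r\,2^{-3h}.
\]
By Lemma~\ref{lem:grid}(c), a cell is thus bad with probability at most $(K+2r)2^{-3h}$. The expected number of bad cells is at most $256T(K+2r)2^{-h}\le1$. By the Chernoff bound and Lemma~\ref{lem:poisson}, the real probability of more than $2^h$ bad cells is at most $e\sqrt N\,2^{-2^h}$. This is at most $N^{-\beta-3}$, because $\log N\le8h^3$.
\end{proof}

\begin{lemma}\label{lem:leader}
In a good cell, the level of every leader is within $4$ of $\ell_0$, whatever Eve does. If moreover $\ell_0\in[K]$ and none of the cell's slots in Stages 1 and 2 is jammed, then exactly one leader is present at the end of Stage 2.
\end{lemma}
\begin{proof}
A leader's level is loud, which gives the first statement.

Under the further assumptions, level $\ell_0$ is loud by (T2) and (F2). So the highest loud level $\ell^*$ lies in $[\ell_0,\ell_0+4]$, and every other loud level is at most $8$ below it. The members are therefore exactly the right nodes of the fired trials of level $\ell^*$. They all have the same view of the list $A_0,\dots,A_s$. Every group is nonempty by (F2). By (T2) or (T3), at least $r/2000-1\ge3h$ helpers consist of a single node. A member that sends and stays knows that the slot was not a success, so the members also share their view of Stage 2.

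A helper loses a node only when it becomes spent. Hence, whenever a candidate sends, a nonempty helper sends too, and no candidate leaves in Stage 2. Each test spends at most one helper, so every test starts with an unspent helper of size one. It follows that test $b$ has a success exactly when no current candidate has $b$-th bit $1$.

By induction, the candidates after test $b$ are the nodes of $A_0$ whose first $b$ label bits are lexicographically largest. The labels in $A_0$ are distinct, so exactly one candidate is left at the end.
\end{proof}

\begin{lemma}\label{lem:relay}
When all accesses are charged, the relayed census is valid with range $h^3$.
\end{lemma}
\begin{proof}
It takes $Q(2Kr+3hr+1)\le2^{3h}$ slots. In the three stages a node makes at most $9r+2$, $3hr$ and $256T+1$ accesses, which is $O(h^2)$ in total. With Lemma~\ref{lem:grid}(a), this gives (C1). If no trial fires, there are no leaders and no lit blocks. So (C2) follows from Lemma~\ref{lem:grid}(b).

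For (C3), suppose $N\le2^{8K}$. By Lemma~\ref{lem:cells} we may fix initial choices for which at most $2^h$ cells are bad. Call a pick \emph{faulty} if its cell is bad. When $d\le2^h$, also call it faulty if any slot of its cell, in any stage, is jammed.

Consider a node $u$ and one block. Fix the history before the block, Eve's coins, and the picks of the other nodes. In the execution where $u$ picks the last slot, at most $d$ cells of this block have a jammed slot. If $u$ picks slot $z$ instead, the execution is the same up to and including Eve's decision at $z$, and that decision concerns the last slot of the cell. So the pick is faulty with conditional probability at most $2\cdot2^h/M=2^{1-h}$. The probability that $u$ makes at least $T/4$ faulty picks is therefore at most
\[
2^{256T}\,(2^{1-h})^{T/4}\le2^{-hT/8}=2^{-cK/8}\le N^{-\beta-4}.
\]
By a union bound, assume that every node makes fewer than $T/4$ faulty picks.

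We first show that all tickets are accurate. Let $v\in[K]$ with $|v-\ell_0|>8$. Suppose block $(j,w_v(j))$ is lit for $u$ through a good cell. The leader that sent has level within $4$ of $\ell_0$. Hence $w_v(j)=w_{v'}(j)$ for some $v'\in[K]$ with $|v'-\ell_0|\le8$. There are at most $17$ such $v'$, all different from $v$, so this happens for at most $17\cdot T/34=T/2$ values of $j$. Bad cells account for fewer than $T/4$ further values. So $u$ does not select $v$, and accuracy follows from Lemma~\ref{lem:grid}(a).

Now suppose $d\le2^h$ and $2^{3h}\le m\le2^K$, so that $\ell_0\in[K]$. Let $u$ be present at the end of the census. Consider a pick of $u$ in a block $(j,w_{\ell_0}(j))$ that is not faulty. By Lemma~\ref{lem:leader}, its cell has a unique leader, whose level is within $4$ of $\ell_0$. This leader sends and succeeds. It is not $u$, since $u$ is still present, so $u$ hears the success. Thus at least $3T/4$ of these blocks are lit for $u$, and $u$ obtains a ticket. The total failure probability is at most $2N^{-\beta-3}\le N^{-\beta-2}$.
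\end{proof}

Unlike the open census, the relayed census may give tickets to only some of its participants. The others may be too few to hold another census. The last call to $\Retry$ in each phase deals with them.

\begin{proof}[Proof of Theorem~\ref{thm:charged}]
Use the relayed census. The time is $O(n+d)$ by Lemma~\ref{lem:time}. Now $H^3\ge\log N$ and $H=O(\log^{1/3}n+\log d)$. It remains to bound the cost by $O(H^2)$ in a crowded instance, for which we use Lemma~\ref{lem:crowded}.

Call a ticket \emph{large} if it is at least $10H$. A ticket $x$ accepted in $\Census(h)$ satisfies $x\ge3h$. By part (b) of the lemma, $xh^2\ge h^3\ge(\log N)/8$. So by part (d), a node that accepts a large ticket pays $O(H^2)$ and never becomes late. Nodes that leave by the end of $\Census(H)$ also pay $O(H^2)$.

Call all other nodes \emph{stragglers}. By parts (b) and (c), there are at most $2^{10H}+2^{3H}$ stragglers, and none is waiting after phase $10H$. Consider the phases $i$ with $18H<i\le(\beta+21)H$, all of which precede phase $I$. In each of them, the participants of the third step are exactly the remaining stragglers. Their number plus $d$ is at most $3\cdot2^{10H}\le2^{2i/3}$. By Lemma~\ref{lem:retry}, a given straggler survives $\Retry(i,i)$ with conditional probability at most $2^{-i^2/4}\le2^{-H^2}$. It survives all $(\beta+3)H$ of these phases with probability at most
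\[
2^{-(\beta+3)H^3}\le N^{-\beta-3}.
\]
Hence all stragglers leave by phase $(\beta+21)H$, and they pay $O(H^2)$ by Lemma~\ref{lem:time}. The total failure probability is at most $2N^{-\beta-1}+N^{-\beta-2}\le(n+d)^{-\beta}$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

The \emph{silent run} of a node is the sequence of actions it would take if all its sends failed and it never heard a success. This sequence is determined by the node's coins, so the silent runs of different nodes are independent and identically distributed. A node follows its silent run until it succeeds or hears a success.

Lemma 5.1 of~\cite{JZ} bounds the expected number of sends in a silent run. The same jamming strategy gives a bound that holds with probability close to one.

\begin{lemma}\label{lem:silent}
Suppose a static algorithm achieves $(f_0,d)$-time-cost. There is a constant $\alpha\in(0,1/2]$ such that, for all large $t$, the silent run has at least $\alpha\log^2t$ sends in the first $t$ slots with probability at least $0.9$.
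\end{lemma}
\begin{proof}
By the time bound for $n=1$, there is an integer $C\ge2$ such that a lone node facing budget $d$ succeeds within $Cd$ slots, except with probability $1/d$.

Let $y$ be a large integer, and let $k=\lfloor\frac12\log_{4C}y\rfloor\le y/2$. Eve jams the first $y$ slots and a uniformly random set of $y$ slots from $(y,2Cy]$. Any fixed set of at most $k$ slots in this interval is entirely jammed with probability at least
\[
\Bigl(\frac{y-k}{2Cy}\Bigr)^k\ge(4C)^{-k}\ge y^{-1/2}.
\]
If all sends of the silent run in the interval are jammed, the node has not succeeded by slot $2Cy$. That has probability at most $1/(2y)$. So the silent run has at most $k$ sends in $(y,2Cy]$ with probability at most $y^{-1/2}$.

Apply this to all powers $y$ of $2C$ between $\sqrt t$ and $t/(2C)$. This gives $\Omega(\log t)$ disjoint intervals inside $[1,t]$. Except with probability $\sum_yy^{-1/2}\le2t^{-1/4}$, each of them contains $\Omega(\log t)$ sends.
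\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbfree}]
Let $C$ be the constant in the energy guarantee, which always holds with probability at least $1/2$. If $n=1$ and Eve jams the first $d$ slots, the node follows its silent run through them. By Lemma~\ref{lem:silent}, $C(f(1)+g(d))\ge\alpha\log^2d$ for large $d$. This is the bound on $g$.

For $f$ we use the pigeonhole argument of~\cite{JZ}. Let $n$ be large, $t=\lfloor\sqrt{\log n}\rfloor$, and $n_j=t^{4j}$ for $j\in[t+1]$. Then every $n_j$ is at most $n$. Let $p_s$ be the probability that the silent run sends in slot $s$. For each $s\in[t]$, at most one $j$ satisfies $t^{-2}<n_jp_s\le t^2$. Choose a $j$ that satisfies this for no $s\in[t]$, and start $n_j$ nodes with no jamming.

The probability that exactly one of their silent runs sends in slot $s$ is
\[
n_jp_s(1-p_s)^{n_j-1}\le\min\{n_jp_s,\;n_jp_se^{1-n_jp_s}\}\le t^{-2}.
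\]
So with probability at least $1-1/t$, there is no success in the first $t$ slots, and every node follows its silent run. With probability at least $0.9-1/t>1/2$, a fixed node therefore sends at least $\alpha\log^2t$ times. Hence $C(f(n_j)+g(1))\ge\alpha\log^2t$. Since $f$ is nondecreasing, $f(n)=\Omega((\log\log n)^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbcharged}]
The bound on $g$ follows as above, since every send is an access. For $f$, let $n$ be large, and put
\[
t=2^{\lfloor\log^{1/3}n\rfloor},\qquad k=\lfloor\alpha\log^2t\rfloor=\Theta(\log^{2/3}n).
\]
Then $t^k\le2^{\alpha\log^3t}\le\sqrt n$. By Lemma~\ref{lem:silent}, with probability at least $0.9$ the silent run makes $k$ accesses within the first $t$ slots. Its first $k$ accesses then form one of at most $t^k$ subsets of $[t]$. So there is a set $P$ of $k$ slots that is exactly the set of the first $k$ accesses with probability at least $0.9/\sqrt n$.

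Start $n$ nodes, and let Eve jam $P$, so that $d=k$. Except with probability $e^{-0.9\sqrt n}$, the silent run of some node makes its first $k$ accesses at $P$. All these slots are jammed, so this node follows its silent run through them, whatever the other nodes do. It therefore makes at least $k$ accesses. Hence $C(f(n)+g(k))\ge k$, where $C$ is the constant in the access guarantee. Since $g(k)=o(k)$, we obtain $f(n)=\Omega(\log^{2/3}n)$.
\end{proof}

\section{Future Work}\label{sec:future}

\underline{\emph{Separate budgets.}} Our first algorithm minimizes sends, and our second minimizes the sum of sends and listens. We do not know how much listening is needed to keep the number of sends at $O((\log\log n)^2+\log^2d)$.

\smallskip\noindent\underline{\emph{Average cost.}} The proof of Theorem~\ref{thm:lbcharged} targets a small fraction of the nodes. The optimal average number of accesses may be much lower than the optimal maximum.

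\smallskip\noindent\underline{\emph{Dynamic arrivals.}} Both algorithms rely on a schedule that all nodes share. Our results do not determine the cost of listening when nodes arrive over time without a common clock.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:contention}]
For $p\in[0,1/2]$ we have $1-p\ge4^{-p}$. So $u$ sends alone with probability $p_u\prod_{v\ne u}(1-p_v)\ge p_u4^{-\sigma}$. These events are disjoint for different $u$, and summing gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
In the Poisson model, the total number of nodes is Poisson with mean $m$. It equals $m$ with probability $e^{-m}m^m/m!\ge1/(e\sqrt m)$. Conditioned on this event, the numbers of nodes of each type have the original multinomial distribution.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCGY} I. Banicescu, T. Chakraborty, S. Gilbert, and M. Young. A survey on adversarial contention resolution. arXiv:2403.03876, 2024.
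\bibitem{BFHKL} M. A. Bender, M. Farach-Colton, S. He, B. C. Kuszmaul, and C. E. Leiserson. Adversarial contention resolution for simple channels. In \emph{SPAA}, 2005.
\bibitem{BFGKY} M. A. Bender, J. T. Fineman, S. Gilbert, J. Kuszmaul, and M. Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. In \emph{PODC}, 2024. arXiv:2302.07751.
\bibitem{BKKP} M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie. Contention resolution without collision detection. In \emph{STOC}, 2020. arXiv:2004.08039.
\bibitem{BKPY} M. A. Bender, T. Kopelowitz, S. Pettie, and M. Young. Contention resolution with log-logstar channel accesses. In \emph{STOC}, 2016.
\bibitem{Cai} Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070, 2026.
\bibitem{CKPWZ} Y.-J. Chang, T. Kopelowitz, S. Pettie, R. Wang, and W. Zhan. Exponential separations in the energy complexity of leader election. In \emph{STOC}, 2017. arXiv:1609.08486.
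\bibitem{CJZ} H. Chen, Y. Jiang, and C. Zheng. Tight trade-off in contention resolution without collision detection. In \emph{PODC}, 2021. arXiv:2102.09716.
\bibitem{DKS} G. De Marco, D. R. Kowalski, and G. Stachowiak. Contention resolution without collision detection: Constant throughput and logarithmic energy. In \emph{DISC}, 2022.
\bibitem{GFL} A. G. Greenberg, P. Flajolet, and R. E. Ladner. Estimating the multiplicities of conflicts to speed their resolution in multiple access channels. \emph{Journal of the ACM}, 34(2), 1987.
\bibitem{JZ} Y. Jiang and C. Zheng. Robust and optimal contention resolution without collision detection. arXiv:2111.06650, 2021.
\bibitem{KP} D. R. Kowalski and A. Pelc. Deterministic broadcasting time in radio networks of unknown topology. In \emph{FOCS}, 2002.
\bibitem{MU} M. Mitzenmacher and E. Upfal. \emph{Probability and Computing}. Cambridge University Press, second edition, 2017.
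\end{thebibliography}

\end{document}
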